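# A Tight Separation Between the Fisher and the Generalized Gauss-Newton Matrix for Affine Categorical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix and the Generalized Gauss-Newton matrix (GGN) agree when the loss comes from an exponential family in its natural parameters. Martens asked whether one of them can be clearly better when they differ. We answer this for categorical models whose probabilities are affine in the parameters, where the GGN also equals the Hessian and the empirical Fisher. On a realizable training set of $N$ cases, it is classical that one natural gradient step is exact. We prove that a deterministic algorithm which sees the model only through the objective, its gradient and the GGN needs $\Theta(\sqrt N\log R)$ evaluations, in the worst case, to come within one nat of the optimum. Here $R$ bounds the initial likelihood ratio, and $N^2\le R\le e^{\sqrt N/2}$. For monotone damped GGN methods with step-size at most 1, an $\Omega(\sqrt N)$ bound persists on polynomially many independent samples from an $N$-outcome model. Without realizability the ranking can be reversed. Our construction also shows that the classical $O(\sqrt N\log(1/\delta))$ iteration bound for linear programs with $N$ constraints is optimal, for $\log(1/\delta)=O(\sqrt N)$, among deterministic algorithms that see the constraints only through the logarithmic barrier and its first two derivatives.

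**Keywords:** natural gradient methods, Gauss-Newton matrix, 2nd-order optimization, oracle complexity, interior point methods

## 1. Introduction and Overview

Natural gradient descent (Amari, 1998) preconditions the gradient with the inverse of the Fisher information matrix, or "Fisher". Martens (2020) argued that it is best understood as a 2nd-order method. His main evidence was that the Fisher often equals the Generalized Gauss-Newton matrix (GGN) of Schraudolph (2002), a standard substitute for the Hessian.

That account leaves open which of the two matrices deserves the credit. If the Fisher is useful because it resembles the Hessian, then the GGN should do at least as well wherever it resembles the Hessian more closely. Martens ends his paper by asking whether there are situations in which the two matrices differ and one is clearly preferable. Earlier, in his Section 7, he speculates that the Fisher may give quadratic models with a "longer view" of the objective than the Taylor series has.

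We settle the question, and quantify the value of this longer view, for categorical models whose probabilities are affine in the parameters. These are described in **Section 2**. They are a favorable setting for the GGN, since the objective is convex and the GGN is *exactly* the Hessian. When the training distribution is realizable, the Fisher and the GGN also agree at the optimum, so an analysis that replaces the objective by its quadratic approximation there cannot tell them apart.

Globally they behave very differently. As we recall in **Section 3**, under realizability the Fisher is the average of the Hessian along the segment from the current point to the optimum. One natural gradient step therefore solves the problem from any starting point.

This alone is not a separation, because damping, momentum or a well-planned sequence of evaluations might let the GGN catch up. Our main result, in **Section 4**, is that no deterministic scheme can. With $N$ training cases and an initial likelihood ratio of at most $R$, the best deterministic algorithm built on the objective, gradient and GGN needs order $\sqrt N\log R$ evaluations in the worst case, for $N^2\le R\le e^{\sqrt N/2}$. The upper and lower bounds match up to a constant factor. The lower bound allows unlimited computation and free line searches.

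The hard problem has exact ties, which sampling noise would break. In **Section 5** we show that monotone damped GGN methods with step-size at most 1 remain slow on a polynomially large independent sample, however their parameters are chosen. In **Section 6** we show that the ranking can be reversed when the model is badly misspecified.

Our objectives are logarithmic barriers of polytopes, so the construction also bears on interior point methods. In **Section 7** we show that the rate of Renegar (1988) is optimal for deterministic algorithms that access the barrier through its first two derivatives, for up to a constant times $N$ iterations. **Section 8** lists some open questions. Proofs of the theorems are in the appendices and use no outside results beyond a Chernoff bound.

## Table of Notation

| Notation | Description |
|---|---|
| $\theta$, $n$ | parameter vector and its dimension |
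| $p_\theta(y)$, $a_y$ | probability of outcome $y$, and its gradient w.r.t. $\theta$ |
| $\Omega$ | set of parameters giving positive probabilities |
| $q$ | training distribution |
| $h$, $h^*$ | objective function and its infimum over $\Omega$ |
| $F$, $G$, $H$ | Fisher, GGN and Hessian |
| $N$ | number of training cases (in Section 5, of outcomes; in Section 7, of constraints) |
| $R$ | upper bound on $q(y)/p_0(y)$ |
| $t$ | number of rounds or iterations |
| $\mathbf 1$ | vector of ones |

## 2. Affine Categorical Models and Their Curvature Matrices

An *affine categorical model* on a finite set of outcomes is given by

$$p_\theta(y)=p_0(y)+a_y^\top\theta,\qquad \theta\in\mathbb R^n,$$

where $p_0$ is a strictly positive distribution, and the vectors $a_y$ sum to zero and span $\mathbb R^n$. Mixtures of fixed distributions are of this type when the weights may take either sign. The valid parameters form the bounded open polytope $\Omega=\{\theta: p_\theta(y)>0\text{ for all }y\}$. Optimization starts at $\theta=0$.

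For a training distribution $q$ the objective is the cross-entropy

$$h(\theta)=-\sum_y q(y)\log p_\theta(y),$$

with $h=\infty$ outside $\Omega$. The problem is *realizable* if $q=p_{\theta^*}$ for some $\theta^*\in\Omega$. In that case $h(\theta)-h^*=\mathrm{KL}(q\,\|\,p_\theta)$.

We regard the vector of probabilities as the model's output $z$, and $L(y,z)=-\log z_y$ as the loss. This loss is convex in $z$, so the GGN is defined. But $z$ is not a natural parameter, and the two matrices differ:

$$F(\theta)=\sum_y\frac{a_ya_y^\top}{p_\theta(y)},\qquad G(\theta)=\sum_y q(y)\frac{a_ya_y^\top}{p_\theta(y)^2}.$$

Since $z$ is affine in $\theta$ we have $G=H$. Since $a_y/p_\theta(y)=\nabla\log p_\theta(y)$, the matrix $G$ is also the empirical Fisher, a coincidence discussed by Kunstner et al. (2019). Our results about the GGN thus apply to all three matrices.

## 3. The Fisher as a Long-Range Curvature Matrix

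The first claim below is the classical description of Fisher scoring as weighted least squares (e.g. Jennrich and Moore, 1975; Green, 1984). The others are elementary.

**Proposition 1.** *For $\theta\in\Omega$, the point $\theta^+=\theta-F(\theta)^{-1}\nabla h(\theta)$ minimizes*

$$\theta'\mapsto\frac12\sum_y\frac{(p_{\theta'}(y)-q(y))^2}{p_\theta(y)}$$

*over $\mathbb R^n$. If the problem is realizable, then $\theta^+=\theta^*$ and*

$$F(\theta)=\int_0^1H\big(\theta^*+\tau(\theta-\theta^*)\big)\,d\tau .$$

**Proof.** The quadratic has Hessian $F(\theta)$. Its gradient at $\theta'=\theta$ is $\sum_y(1-q(y)/p_\theta(y))a_y=\nabla h(\theta)$, so its minimizer is $\theta^+$. Under realizability it vanishes at $\theta^*$, so $\theta^+=\theta^*$. The last claim follows termwise from $\int_0^1 q\,(q+\tau(p-q))^{-2}d\tau=1/p$. ∎

The Fisher can locate the optimum because it uses information that the derivatives of $h$ lack. Those derivatives depend on the model only through the likelihood ratios $p_\theta(y)/p_0(y)$. The Fisher also depends on the probabilities $p_0(y)$ themselves. We now determine what it costs to do without them.

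## 4. The Cost of Replacing the Fisher With the GGN

### 4.1 A General Class of Methods

Let $B$ stand for $G$ or $F$. A *$B$-method* is a deterministic algorithm that is given $n$ and the values of $h$, $\nabla h$ and $B$ at $0$, and then works in rounds. In round $i$ it chooses a vector $v_i\in\mathbb R^n$. It is then told the set $\Omega\cap\operatorname{span}(v_1,\dots,v_i)$, together with the values of $h$, $\nabla h$ and $B$ at *every* point of that set. After $t$ rounds it outputs a point of $\mathbb R^n$. It has no other access to the model, and its computation is unrestricted.

A deterministic optimizer that evaluates these quantities at $t$ points is a $B$-method with $t$ rounds. This covers trust-regions, Tikhonov damping, cubic regularization, truncated conjugate gradients, momentum and quasi-Newton updates. Exact line searches, and even exact minimization over the span of all past directions, cost nothing extra.

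### 4.2 Matching Upper and Lower Bounds

Let $\mathcal P(N,R)$ be the class of realizable problems, of any dimension, such that

$$1/N\le q(y)\le R\,p_0(y)\quad\text{for all }y.$$

The first inequality is automatic for a realizable training set of $N$ cases. The second implies $h(0)-h^*\le\log R$. One natural gradient step solves every problem in this class.

**Theorem 2.** *Suppose that $N$ is even and $N^2\le R\le e^{\sqrt N/2}$.*

*(a) For every $G$-method and every $t\ge0$, there is a problem in $\mathcal P(N,R)$, with $N$ training cases and $N/2$ parameters, on which the output $\theta$ after $t$ rounds satisfies*

$$h(\theta)-h^*\ \ge\ \frac18\log R-4-\frac{17(t+1)}{\sqrt N}.$$

*(b) There is a $G$-method, using one point per round, that achieves $h(\theta)-h^*\le1/N$ on every problem in $\mathcal P(N,R)$ within $O(\sqrt N\log R)$ rounds.*

The proof is in Appendix B. Part (b) is standard path-following (Renegar, 1988; Nesterov and Nemirovskii, 1994). The new content is part (a).

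In the hard problem the outcomes come in $n=N/2$ ordered pairs. The likelihood ratios of pair $j$ are

$$u_j+x_{j+1}\pm x_j,$$

where $u_j$ is the average ratio over pairs $j,\dots,n$. Positivity requires $x_j<u_j+x_{j+1}$, so a coordinate can move far only by dragging the next one along. Each nat of progress requires about $\sqrt N$ more coordinates to move.

Meanwhile, all the pairs not yet reached share one likelihood ratio. The GGN is then a multiple of the identity on the unexplored directions, and does not reveal which of them comes next.

### 4.3 Some Consequences of Theorem 2

For large $N$, and any target accuracy between $1/N$ and $1$, the worst-case number of rounds needed by the best $G$-method is $\Theta(\sqrt N\log R)$. At the top of the range of $R$ this is $\Theta(N)$. The corresponding number for the Fisher is one. On the hard problem both matrices are weighted sums of the same $N$ rank-one terms, so they cost the same to compute.

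The theorem also limits the view of the Fisher as an approximate Hessian. On these problems, replacing it by the exact Hessian causes a polynomial slowdown that no deterministic use of damping can repair.

Finally, it bears on where to draw the line between network and loss. Schraudolph (2002) recommends moving as much computation into the loss as convexity allows. If we treat $\log p_\theta$ as a vector of logits and use the softmax cross-entropy loss, the resulting GGN equals $F$. If we follow the recommendation and put the logarithm in the loss, we get $G$. Here the recommendation selects the slower matrix.

### 4.4 Related Results

Fast global convergence of natural gradient descent is known for wide networks with squared loss (Zhang et al., 2019), where the Fisher and GGN coincide. Kunstner et al. (2019) show by example that the empirical Fisher can be a poor preconditioner. Best McKay et al. (2026) explain the advantage of Gauss-Newton over Newton steps through their effect in function space. These works study particular update rules, and do not bound what every algorithm could do with a given matrix.

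Hiding a chain of coordinates behind a rotation is a technique of Nemirovski and Yudin (1983). Arjevani et al. (2019) and Carmon et al. (2020) applied it to higher-order methods, and Yudin and Gasnikov (2026) to Gauss-Newton methods. Their function classes are defined by smoothness bounds, which leaves much freedom in designing the links of the chain. Our links must be logarithms of affine functions, and every training case contributes curvature at every point. The tail averages $u_j$ make these contributions cancel while using only two cases per link.

## 5. An Analysis of Damping on Sampled Data

A random training set is rarely exactly realizable, even when it is drawn from the model. We now show that the separation survives sampling for the usual damped iteration

$$\theta_{t+1}=\theta_t-\alpha_t\big(G(\theta_t)+\lambda_tI\big)^{-1}\nabla h(\theta_t),\qquad \theta_0=0,\quad 0\le\alpha_t\le1,\quad\lambda_t\ge0. \tag{1}$$

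We call a run *monotone* if $h(\theta_{t+1})\le h(\theta_t)$ for all $t$. This includes Newton's method with backtracking, and the standard Levenberg-Marquardt, Euclidean trust-region and cubic regularization methods with exact sub-problem solves. The parameters $\alpha_t$ and $\lambda_t$ may be random, or chosen with full knowledge of the problem.

**Theorem 3.** *For every sufficiently large even $N$ there is an affine categorical model with $N$ outcomes, and a parameter $\theta^\circ\in\Omega$, with the following property. If the training set consists of $m\ge N^{18}$ independent draws from $p_{\theta^\circ}$, then with probability at least $1-2Ne^{-N/3}$:*

*(a) one natural gradient step from $0$ gives $h(\theta^+)-h^*\le2N^{-13}$;*

*(b) every monotone run of eqn. 1 has $h(\theta_t)-h^*\ge\frac14\log N-6$ for all $t\le\sqrt N/10$.*

The proof is in Appendix C. We have not tried to optimize the exponent 18.

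## 6. The Role of Realizability

The Fisher does not depend on the observed outcomes, so it should only be informative when the model can fit them. The next theorem, proved in Appendix D, shows that the ranking can otherwise be reversed.

**Theorem 4.** *For every $n\ge4$ and $\delta>0$ there is a family of non-realizable problems, with $n$ parameters and $N=2n+1$ training cases, such that:*

*(a) on every problem in the family, one undamped GGN step from $0$ gives $h(\theta)-h^*\le\delta\,(h(0)-h^*)$;*

*(b) for every $F$-method and every $t\le n/4-1$, there is a problem in the family on which the output after $t$ rounds has $h(\theta)-h^*\ge\frac13(h(0)-h^*)$.*

## 7. An Application to Interior Point Methods

Consider maximizing a known linear function over a polytope defined by $N$ inequalities $s_i(\theta)\ge0$. We start at the analytic center, which is the minimizer of the barrier $\phi=-\sum_i\log s_i$. Renegar (1988) showed that $O(\sqrt N\log(1/\delta))$ Newton steps reduce the optimality gap by a factor of $\delta$.

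Define a *barrier method* as in Section 4.1, with $\phi$, $\nabla\phi$ and $\nabla^2\phi$ in place of $h$, $\nabla h$ and $B$, and with the linear objective given in advance.

**Theorem 5.** *Suppose that $N$ is even and $0\le t\le N/8-1$. For every deterministic barrier method there is a bounded linear program, with $N$ inequalities, $N/2$ variables and analytic center $0$, on which the output after $t$ rounds is either infeasible or has optimality gap at least*

$$\frac16\exp\left(-\frac{17(t+1)}{\sqrt N}\right)$$

*times the gap at $0$.*

The proof is in Appendix B. For large $N$ and $\delta\le1/10$, it follows that $\Omega(\min\{N,\sqrt N\log(1/\delta)\})$ rounds are necessary.

### 7.1 Related Results

The earlier lower bounds that we know restrict how the algorithm moves. Nesterov and Todd (2002) treat short-step methods. Todd and Ye (1996) prove an $\Omega(N^{1/3})$ bound for a class of long-step primal-dual methods. Deza et al. (2008) and Mut and Terlaky (2014) use highly redundant Klee-Minty cubes to show that the $\sqrt N$ factor is nearly tight for methods that follow the central path. Allamigeon et al. (2018) show that methods staying in a wide neighborhood of that path are not strongly polynomial.

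Our paired constraints resemble those of Klee and Minty (1972). But Theorem 5 restricts only the information available, and allows the iterates to go anywhere. To the best of our knowledge it is the first bound of this kind to match Renegar's rate. It does not apply to algorithms that inspect the constraints individually.

## 8. Conclusions and Open Questions

When the Fisher and the GGN differ, either can be better by a polynomial factor. For realizable affine categorical models we have determined the worst-case factor for deterministic methods up to a constant, in the range of Theorem 2. The Fisher wins there even though its competitor is the exact Hessian, because it measures curvature along the whole path to the optimum.

These are worst-case results for models that are affine in their parameters, and they make no claim about typical deep networks. Several questions remain.

- What is the complexity for randomized $G$-methods? A random query breaks the ties in our construction, so the proof of Theorem 2 does not extend to them.
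- Does Theorem 3 hold with nearly linearly many samples, or with step-sizes above 1?
- For which non-linear models is the Fisher close to the Hessian averaged along a path to the optimum?

## Appendix A. The Hard Problem

Throughout this appendix $n\ge4$ and $N=2n$.

### A.1 A Subspace With Tied Tails

Given $(u,x_1,\dots,x_n)\in\mathbb R^{n+1}$, set $x_{n+1}=0$, $u_1=u$, and

$$u_{j+1}=u_j-\frac{x_{j+1}}{n-j}\quad(1\le j<n),\qquad s_j^\pm=u_j+x_{j+1}\pm x_j\quad(1\le j\le n).$$

This defines a vector $s\in\mathbb R^N$, whose entries $s_j^\pm$ we call *pair $j$*.

We have $x_j=(s_j^+-s_j^-)/2$. Moreover, $u_j$ is the mean of the entries in pairs $j,\dots,n$. This is clear for $j=n$, and follows for smaller $j$ from $(n-j+1)u_j=(u_j+x_{j+1})+(n-j)u_{j+1}$.

So the vectors $s$ form an $(n+1)$-dimensional subspace $\mathcal M\subset\mathbb R^N$, on which $u_j$ and $x_j$ are linear functionals. The vector $\mathbf 1$ corresponds to $u=1$, $x=0$. For $0\le k\le n$ define

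$$V_k=\{s\in\mathcal M: x_j=0\text{ for }j>k\},\qquad W_k=\{s\in\mathcal M: u=x_1=\dots=x_k=0\}.$$

**Lemma 6.** *Each vector in $V_k$ is constant on the pairs $j>k$. Each vector in $W_k$ vanishes on the pairs $j<k$ and has entries summing to zero. The spaces $V_k$ and $W_k$ are orthogonal complements in $\mathcal M$.*

**Proof.** For $v\in V_k$, the $u_j$ with $j\ge k$ all equal some constant $c$. So the entries in pairs $j>k$ equal $c$, and if $k\ge1$ then pair $k$ is $c\pm x_k$.

For $w\in W_k$ we have $u_j=0$ for $j\le k$. So the pairs $j<k$ vanish, and the two entries of pair $k$ are equal. The entries of $w$ sum to $Nu=0$.

It follows that $\langle v,w\rangle=c\sum_iw_i=0$. The dimensions $k+1$ and $n-k$ add up to that of $\mathcal M$. ∎

### A.2 Propagation Along the Chain

Set $b_n=1$, and for $j=n-1,\dots,1$ set

$$r_j=1+\frac{b_{j+1}}{n-j},\qquad b_j=1+\frac{b_{j+1}}{r_j}.$$

Write $\pi_k=r_1\cdots r_k$, with $\pi_0=1$, and $\ell_j=b_ju_j-x_j$.

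**Lemma 7.** *We have $\sqrt{n-j+1}\le b_j\le2\sqrt{n-j+1}$ for all $j$, and*

$$\frac1{2\sqrt n}\le\log r_j\le\frac3{\sqrt n},\qquad r_j\le e\qquad\text{for }j\le n/2.$$

*On $\mathcal M$ we have $\ell_n=s_n^-$, and for $j<n$,*

$$\ell_j=s_j^-+\frac{\ell_{j+1}}{r_j},\qquad r_ju_{j+1}-u_j=\frac{\ell_{j+1}}{n-j}. \tag{2}$$

**Proof.** Let $M=n-j$ and $b=b_{j+1}$. Then $b_j=1+Mb/(M+b)$, which increases with $b$. At $b=\sqrt M$ it equals $\sqrt M+1/(\sqrt M+1)\ge\sqrt{M+1}$. At $b=2\sqrt M$ it equals $2\sqrt M+1-4\sqrt M/(\sqrt M+2)\le2\sqrt M$. Backward induction gives the bounds on $b_j$.

Hence $1/\sqrt M\le r_j-1\le2/\sqrt M$. For $j\le n/2$ this places $r_j-1$ between $1/\sqrt n$ and $3/\sqrt n$, which gives the bounds on $r_j$.

Next, using $u_j=u_{j+1}+x_{j+1}/M$ and $b/M=r_j-1$,

$$\ell_j-s_j^-=(b_j-1)u_j-x_{j+1}=\frac{b\,u_{j+1}+(r_j-1)x_{j+1}}{r_j}-x_{j+1}=\frac{\ell_{j+1}}{r_j}.$$

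Finally, $r_ju_{j+1}-u_j=(b\,u_{j+1}-x_{j+1})/M$. ∎

If $s\in\mathcal M$ is entrywise non-negative, then eqn. 2 shows that every $\ell_j\ge0$, and that

$$\ell_1\ge\ell_{k+1}/\pi_k,\qquad u_{k+1}\ge u/\pi_k\qquad(0\le k<n). \tag{3}$$

**Lemma 8.** *Suppose that $s\in\mathcal M$ is non-negative, $k\le n/2$, and $x_{k+1}\le u_{k+1}/2$. Then*

$$\frac{\ell_1}{b_1}\ge\frac u6\,e^{-6k/\sqrt n}.$$

**Proof.** Since $b_{k+1}\ge1$ we have $\ell_{k+1}\ge b_{k+1}u_{k+1}/2$. By eqn. 3, $\ell_1\ge b_{k+1}u/(2\pi_k^2)$. Lemma 7 gives $b_{k+1}/b_1\ge1/(2\sqrt2)>1/3$ and $\pi_k^2\le e^{6k/\sqrt n}$. ∎

### A.3 The Parameter Space

For $0<\epsilon\le1$ define the linear functional

$$\nu=(1-\epsilon)\frac{\ell_1}{b_1}+\epsilon u=u-(1-\epsilon)\frac{x_1}{b_1},$$

which satisfies $\nu(\mathbf 1)=1$. Our parameter space is $D=\{\theta\in\mathcal M:\nu(\theta)=0\}$, identified isometrically with $\mathbb R^n$. For $\theta\in D$ put

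$$s(\theta)=\mathbf 1+\theta,\qquad \Omega=\{\theta\in D: s(\theta)>0\},\qquad \phi(\theta)=-\sum_{i=1}^N\log s_i(\theta).$$

If $s\ge0$ and $\nu(s)=1$, then $\ell_1\ge0$ forces $u\le1/\epsilon$. So $\Omega$ is bounded, and

$$s_i(\theta)\le N/\epsilon\quad\text{on }\Omega. \tag{4}$$

Let $E_k=D\cap V_k$. This space has dimension $k$, because $\mathbf 1\in V_k$. For $k\ge1$ we have $W_k\subset D$, so $W_k$ is the orthogonal complement of $E_k$ in $D$.

We say that a function and a symmetric matrix field are *chained* along $E_0\subset\dots\subset E_n$ if the following holds for each $k<n$. At every point of $\Omega\cap E_k$, the gradient lies in $E_{k+1}$, and the matrix acts as a scalar on $E_{k+1}^\perp$.

**Lemma 9.** *The pair $(\phi,\nabla^2\phi)$ is chained.*

**Proof.** Let $\theta\in\Omega\cap E_k$ and $w\in W_{k+1}$. Then $s=s(\theta)$ lies in $V_k$, so by Lemma 6 it equals a constant $c$ on the pairs $j>k$, which contain the support of $w$. Hence $\nabla\phi^\top w=-c^{-1}\sum_iw_i=0$. Similarly, for every $v\in D$,

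$$v^\top\nabla^2\phi\,w=\sum_iv_iw_i/s_i^2=c^{-2}\langle v,w\rangle.\qquad∎$$

**Lemma 10.** *Suppose that $N^2\le R\le e^{\sqrt N/2}$. Then $\epsilon$ can be chosen so that:*

*(i) $s_i(\theta)\le R$ on $\Omega$;*

*(ii) some $\bar\theta\in\Omega$ has $s(\bar\theta)\ge\frac12\mathbf 1$ and $-\phi(\bar\theta)/N\ge\frac18\log R-2$;*

*(iii) if $\theta\in\Omega$, $k\le n/2$, and $s(\theta)$ satisfies $x_{k+1}\le u_{k+1}/2$, then the mean $u$ of $s(\theta)$ satisfies $\log u\le 2+6k/\sqrt n$.*

**Proof.** Let $K$ be the largest integer with $K\le n/2$ and $\pi_K\le R^{1/4}$, and take $\epsilon=\pi_K^{-2}$. Then $N/\epsilon\le N\sqrt R\le R$, so eqn. 4 gives (i).

We also have

$$\log\pi_K\ge\tfrac14\log R-1.$$

Indeed, if $K=\lfloor n/2\rfloor$ then $\log\pi_K\ge(n-1)/(4\sqrt n)$, while $\log R\le\sqrt n$. Otherwise $\pi_{K+1}>R^{1/4}$ and $r_{K+1}\le e$.

For (ii), define $\tilde s\in\mathcal M$ by taking $x_j=0$ and $u_j=1$ for $j>K$, and then, for $j=K,\dots,1$,

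$$u_j=u_{j+1}+\frac{x_{j+1}}{n-j},\qquad x_j=u_j+x_{j+1}.$$

For $j\le K$ this gives $\tilde s_j^-=0$ and $\tilde s_j^+=2x_j>0$. All other entries equal 1.

By eqns. 2 and 3, $\ell_1(\tilde s)=b_{K+1}/\pi_K\le2b_1/\pi_K$ and $u(\tilde s)\le\pi_K$. Thus $0<\nu(\tilde s)\le3/\pi_K$. Choose $\bar\theta$ so that $s(\bar\theta)=\frac12(\mathbf 1+\tilde s/\nu(\tilde s))$. All of its entries are at least $1/2$, and at least half of them are at least $\pi_K/6$. Therefore

$$-\phi(\bar\theta)/N\ge\tfrac12\log\pi_K-\tfrac12\log12\ge\tfrac18\log R-2.$$

For (iii), Lemma 8 and the definition of $\nu$ give $1=\nu(s)\ge\frac u6e^{-6k/\sqrt n}$, and $\log6<2$. ∎

## Appendix B. Proofs of Theorems 2 and 5

### B.1 Proof of Theorem 2(a)

Take $n=N/2$, which is at least 4 under the hypotheses, and take $\epsilon$ from Lemma 10. Let $\theta^*$ minimize $\phi$ over $\Omega$, and define

$$p_\theta(i)=\frac{s_i(\theta)}{N\,s_i(\theta^*)},\qquad i=1,\dots,N. \tag{5}$$

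The sum of these affine functions equals 1 at $\theta^*$, and has gradient $-\nabla\phi(\theta^*)/N=0$. So eqn. 5 defines an affine categorical model.

Let the training set contain each outcome once. Then $q=p_{\theta^*}$, and $q(i)/p_0(i)=s_i(\theta^*)\le R$. The problem thus lies in $\mathcal P(N,R)$, as does every rotated model $\theta\mapsto p_{U\theta}$. Moreover,

$$h=h(0)+\phi/N,\qquad G=\nabla^2\phi/N.$$

If $t+1>N/8$, the claimed lower bound is negative and there is nothing to prove. Otherwise set $k=2t+2\le n/2$. By Lemma 9 and Lemma 11 (Appendix E), there is a rotation $U$ for which the output $\theta$ satisfies $U\theta\in E_k$.

We may assume that $U\theta\in\Omega$, since the objective is infinite otherwise. The vector $s(U\theta)$ has $x_{k+1}=0$. Jensen's inequality and Lemma 10(iii) give

$$-\phi(U\theta)/N\le\log u\le2+6k/\sqrt n.$$

Comparing with the point in Lemma 10(ii), the optimality gap is at least $\frac18\log R-4-6k/\sqrt n$. Finally, $6k/\sqrt n=12\sqrt2\,(t+1)/\sqrt N\le17(t+1)/\sqrt N$. ∎

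### B.2 Proof of Theorem 2(b)

Let $\psi=Nh=-\sum_y\omega_y\log p_\theta(y)$, where $\omega_y=Nq(y)\ge1$ and $\sum_y\omega_y=N$. Put $g_0=\nabla\psi(0)$. We use the local norms of Lemma 12 (Appendix E). Since $p_\theta(y)/p_0(y)\le NR$, part (i) of that lemma gives

$$\|\nabla\psi(\theta)\|_\theta^*\le\sqrt N,\qquad\|g_0\|_\theta^*\le N^{3/2}R\qquad\text{on }\Omega.$$

We maintain a pair $(\theta,\tau)$ with $\|\nabla\psi(\theta)-\tau g_0\|_\theta^*\le1/10$, starting from $(0,1)$. This invariant implies $\tau\|g_0\|^*_\theta\le2\sqrt N$.

In each round, multiply $\tau$ by $1-1/(10\sqrt N)$, which raises the norm in the invariant to at most $3/10$. Then take a Newton step for $\psi(\theta)-\tau g_0^\top\theta$. By Lemma 12(ii) this restores the invariant.

After $O(\sqrt N\log(NR))=O(\sqrt N\log R)$ rounds we have $\tau N^{3/2}R\le1/10$. Then $\|\nabla\psi(\theta)\|^*_\theta\le1/5$, and Lemma 12(iii) gives $h(\theta)-h^*\le1/(25N)$. ∎

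### B.3 Proof of Theorem 5

Take $n=N/2$ and $\epsilon=1$, and maximize $x_1$ subject to $s(\theta)\ge0$. Vectors in $D$ now sum to zero, so $\nabla\phi(0)=0$ and the origin is the analytic center.

Every feasible point has $u=1$ and $b_1-x_1=\ell_1\ge0$. Equality is attained by $u_j=1/\pi_{j-1}$ and $x_j=b_ju_j$. These values satisfy the recursion for $u_j$ and make every $\ell_j$ zero, so that $s_j^-=0$ and $s_j^+=2x_j>0$. The optimal value is therefore $b_1$, and the relative gap of a feasible point is $\ell_1/b_1$.

The objective vanishes on $W_1$, so its gradient lies in $E_1$. It is thus unchanged by the rotations in Lemma 11. That lemma gives a rotation $U$ with $U\theta\in E_{2t+2}$ for the output $\theta$. The result follows from Lemma 8 with $k=2t+2$. ∎

## Appendix C. Proof of Theorem 3

We use the model in eqn. 5 with $R=N^2$, and let $\theta^\circ$ be the minimizer of $\phi$, so that $p_{\theta^\circ}$ is uniform. Write $q(i)=(1+\zeta_i)/N$.

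A binomial variable with mean $\bar X$ deviates from it by more than $\rho\bar X$ with probability at most $2e^{-\rho^2\bar X/3}$, for $0<\rho\le1$. So with the stated probability,

$$|\zeta_i|\le N^{-8}\quad\text{for all }i.$$

We assume this from now on. Constants in $O(\cdot)$ are absolute, and products and quotients of vectors are entrywise.

### C.1 The Natural Gradient Step

By Proposition 1, and since $p_0(i)\le1$,

$$\sum_i(p_{\theta^+}(i)-q(i))^2\le\sum_i\frac{(p_{\theta^\circ}(i)-q(i))^2}{p_0(i)}\le N^{-16}R=N^{-14}.$$

Hence $p_{\theta^+}(i)\ge1/(2N)$ for all $i$, and

$$h(\theta^+)-h^*\le\mathrm{KL}(q\,\|\,p_{\theta^+})\le\sum_i\frac{(p_{\theta^+}(i)-q(i))^2}{p_{\theta^+}(i)}\le2N^{-13}.$$

### C.2 The Tail Stays Nearly Tied

Let $P_k$ be the orthogonal projection of $\mathbb R^N$ onto $W_k$. By Lemma 6, $P_{k+1}v$ depends only on the entries of $v$ in the pairs $j>k$, and vanishes when these entries are constant.

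Let $\mu_t$ be the entry $s_n^+$ of $s(\theta_t)$, and define

$$\eta_t=\|P_{2t+1}s(\theta_t)\|/\mu_t.$$

We prove by induction that $\eta_t\le N^{-4}$ for $t\le\sqrt N/10$. We have $\mu_0=1$ and $\eta_0=0$.

Suppose that the bound holds up to time $t$, where $t+1\le\sqrt N/10$. Write $k=2t+1$, $s=s(\theta_t)$, $\mu=\mu_t$ and $w=P_ks$. The vector $s-w$ lies in $V_k$, so it equals a constant $c$ on the pairs $j>k$, and $c=\mu(1+O(N^{-4}))$. On these pairs $s=c(1+d)$, where $d=w/c$ has norm $O(N^{-4})$.

**The update direction.** Write $\theta_{t+1}=\theta_t+\alpha_t\Delta$ as in eqn. 1, and put $\lambda=N\lambda_t$. Then $\Delta\in D$ satisfies

$$\big\langle(1+\zeta)(\Delta/s^2-1/s)+\lambda\Delta,\ v\big\rangle=0\qquad\text{for all }v\in D. \tag{6}$$

Taking $v=\Delta$ and applying Cauchy-Schwarz gives $\sum_i(1+\zeta_i)(\Delta_i/s_i)^2\le N$. In particular $\|\Delta/s\|\le2\sqrt N$.

On the pairs $j>k$, Taylor expansion gives

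$$c^2(1+\zeta)(\Delta/s^2-1/s)=\Delta-2d\Delta-c+w+e,$$

where $|e_i|=O(N^{-8})(|\Delta_i|+c)$, and so $\|e\|=O(cN^{-15/2})$. Since $W_{k+1}\subset D$, eqn. 6 yields

$$(1+\lambda c^2)P_{k+1}\Delta=-P_{k+1}w+2P_{k+1}(d\Delta)+O(cN^{-15/2}). \tag{7}$$

It follows that $\|P_{k+1}\Delta\|=O(cN^{-7/2})$.

The vector $\Delta-P_{k+1}\Delta$ lies in $V_{k+1}$, so it is constant on the pairs $j>k+1$. Let $\sigma=\Delta_n^+/\mu$, and note that $|\sigma|\le2\sqrt N$. For each entry $i$ in the pairs $j>k+1$ we then have

$$\Delta_i/c=\sigma+O(N^{-7/2}),\qquad\Delta_i/s_i=\sigma+O(N^{-7/2}). \tag{8}$$

Thus $P_{k+2}(d\Delta)=\sigma P_{k+2}w+O(cN^{-15/2})$. Applying $P_{k+2}$ to eqn. 7 gives

$$(1+\lambda c^2)P_{k+2}\Delta=-(1-2\sigma)P_{k+2}w+O(cN^{-15/2}).$$

Let $\gamma=\mu_{t+1}/\mu_t=1+\alpha_t\sigma$, which is positive. Since $P_{k+2}s=P_{k+2}w$ and $0\le\alpha_t/(1+\lambda c^2)\le\alpha_t\le1$, we obtain

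$$\|P_{k+2}s(\theta_{t+1})\|\le(1+2|\gamma-1|)\,\|w\|+O(\mu N^{-15/2}). \tag{9}$$

**Using monotonicity.** Since $h$ does not increase,

$$\sum_i(1+\zeta_i)\log\frac{s_i(\theta_{t+1})}{s_i}\ge0.$$

Each of the $2(k+1)$ entries in the pairs $j\le k+1$ contributes at most $(1+N^{-8})\log(1+2\sqrt N)\le\log N$. By eqn. 8, every other ratio is at most $\gamma+1/N$, and the weights of those entries total at least $N/2$. As $k+1\le\sqrt N/5$, this forces

$$\log(\gamma+1/N)\ge-\frac{4(k+1)\log N}{N}\ge-\frac{4\log N}{5\sqrt N}.$$

For large $N$ we conclude that $\gamma\ge\gamma_0$, where $\gamma_0=N^{-1/\sqrt N}$.

**Closing the induction.** We have $1+2|\gamma-1|\le\max\{\gamma^2,\gamma^{-2}\}\le\gamma^2\gamma_0^{-4}$. Dividing eqn. 9 by $\mu_{t+1}$ gives

$$\eta_{t+1}\le\frac{\mu_{t+1}}{\mu_t}\gamma_0^{-4}\eta_t+O(N^{-15/2}).$$

The same inequality holds at all earlier times, so

$$\eta_{t+1}\le O(N^{-15/2})\sum_{i=1}^{t+1}\frac{\mu_{t+1}}{\mu_i}\gamma_0^{-4(t+1-i)}.$$

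Now $\gamma_0^{t+1}\ge N^{-1/10}$, which also gives $\mu_i\ge N^{-1/10}$. Lemma 10(i) gives $\mu_{t+1}\le N^2$. The sum is therefore at most $N^{1/2}N^{21/10}N^{4/10}=N^3$. So $\eta_{t+1}=O(N^{-9/2})$, which is at most $N^{-4}$ for large $N$.

### C.3 The Objective Value

Let $t\le\sqrt N/10$ and $k=2t+1$. The entries of $s(\theta_t)$ in the pairs $j>k$ agree up to a factor of $1+O(N^{-4})$, so $x_{k+1}\le u_{k+1}/2$. Jensen's inequality and Lemma 10(iii) give

$$h(0)-h(\theta_t)=\sum_iq(i)\log s_i(\theta_t)\le\log\big((1+N^{-8})u\big)\le2+\frac{6\sqrt2}5+o(1).$$

The entries of $s(\bar\theta)$ in Lemma 10(ii) lie between $1/2$ and $N^2$. Hence

$$h(0)-h^*\ge h(0)-h(\bar\theta)\ge\tfrac14\log N-2-o(1).$$

Subtracting, and using $6\sqrt2/5<2$, proves part (b). ∎

## Appendix D. Proof of Theorem 4

Write $\theta=(x_1,\dots,x_n)$, $x_{n+1}=0$ and $d_j=x_j-x_{j+1}$. For small $\epsilon>0$, take $Z=4n+2$ outcomes with probabilities

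$$\frac{1\pm d_j}{Z},\qquad\frac{1\pm(x_j+x_{j+1})}{Z}\qquad(1\le j\le n),\qquad\frac{1\pm\epsilon x_1}{Z}.$$

The training set contains each of the $2n$ outcomes of the first kind once, together with the outcome of probability $(1+\epsilon x_1)/Z$. The family consists of this problem and its rotations.

Let $e_1,\dots,e_n$ be the standard basis, $e_{n+1}=0$, and $E_k=\operatorname{span}(e_1,\dots,e_k)$. At a point of $\Omega\cap E_k$, the four outcomes with a given index $j>k$ contribute nothing to $\nabla h$. They contribute $\frac4Z(e_je_j^\top+e_{j+1}e_{j+1}^\top)$ to $F$. All other outcomes involve only $x_1,\dots,x_{k+1}$. So $\nabla h\in E_{k+1}$, and $F$ acts as $8/Z$ on $E_{k+1}^\perp$. That is, $(h,F)$ is chained.

Since $x_1=\sum_jd_j$, the function $\psi=N(h-h(0))$ satisfies

$$\psi=-\log(1+\epsilon x_1)-\sum_j\log(1-d_j^2)\ \ge\ \sum_j(d_j^2-\epsilon d_j).$$

Hence $\psi\ge-n\epsilon^2/4$ on $\Omega$, and $\psi\ge-k\epsilon^2/4$ on $\Omega\cap E_k$.

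The GGN step is a Newton step, so we may compute it in the coordinates $d_j$. At the origin the gradient of $\psi$ is $-\epsilon\mathbf 1$ and its Hessian is $2I+\epsilon^2\mathbf 1\mathbf 1^\top$. The step therefore gives $d_j=\epsilon/(2+n\epsilon^2)$ for all $j$.

For fixed $n$ and small $\epsilon$, this point lies in $\Omega$ and has $\psi=-n\epsilon^2/4+O(\epsilon^4)$. So the initial gap in $\psi$ is $n\epsilon^2/4+O(\epsilon^4)$, and the gap after the step is $O(\epsilon^4)$. This proves (a).

For (b), Lemma 11 gives a rotation under which the output lies in $E_k$ with $k=2t+2\le n/2$. The gap there is at least $n\epsilon^2/8-O(\epsilon^4)$, which exceeds a third of the initial gap for small $\epsilon$. ∎

## Appendix E. Some Self-contained Technical Results

The first lemma adapts the rotation argument of Nemirovski and Yudin (1983). For an orthogonal matrix $U$, the *rotated problem* has objective $h(U\theta)$ and matrix field $U^\top B(U\theta)U$. This is how both $F$ and $G$ transform when $p_\theta$ is replaced by $p_{U\theta}$.

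**Lemma 11.** *Suppose that $(h,B)$ is chained along $E_0\subset\dots\subset E_n$, where $\dim E_k=k$, and that $2t+2\le n$. For every $B$-method there is an orthogonal $U$, fixing $E_1$ pointwise, such that the output $\theta$ after $t$ rounds on the rotated problem satisfies $U\theta\in E_{2t+2}$.*

**Proof.** Treat the output as a final query $v_{t+1}$. We construct $U_0=I,U_1,\dots,U_{t+1}$ so that, on the problem rotated by $U_i$, the first $i$ queries are mapped by $U_i$ into $E_{2i}$.

Given $U_{i-1}$, let $v_i$ be the next query on that problem. Choose an orthogonal $O$ which fixes $E_{2i-1}$ pointwise and maps $U_{i-1}v_i$ into $E_{2i}$. Set $U_i=OU_{i-1}$.

It remains to check that the earlier answers do not change. Let $\theta\in\operatorname{span}(v_1,\dots,v_{i-1})$ and $x=U_{i-1}\theta\in E_{2i-2}$. Then $Ox=x$, so membership in the domain and the objective value are unchanged. If $x\in\Omega$, then $\nabla h(x)\in E_{2i-1}$ is fixed by $O$. The symmetric matrix $B(x)$ is scalar on $E_{2i-1}^\perp$, so it preserves $E_{2i-1}$ and commutes with $O$.

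The method thus receives the same answers under $U_i$ as under $U_{i-1}$, and makes the same first $i$ queries. Take $U=U_{t+1}$. ∎

The second lemma collects standard facts about logarithmic barriers (Nesterov and Nemirovskii, 1994), proved here for completeness.

**Lemma 12.** *Let $\psi(\theta)=-\sum_y\omega_y\log p_\theta(y)$ with all $\omega_y\ge1$. Let $\|\cdot\|_\theta$ be the norm defined by $\nabla^2\psi(\theta)$, and $\|\cdot\|_\theta^*$ its dual. For $\theta\in\Omega$:*

*(i) $\big\|\sum_y\omega_yc_ya_y/p_\theta(y)\big\|_\theta^*\le\big(\sum_y\omega_yc_y^2\big)^{1/2}$ for any numbers $c_y$.*

*(ii) If $\beta=\|\nabla\psi(\theta)-g\|^*_\theta<1$, then the Newton step for $\psi(\theta)-g^\top\theta$ gives a point $\theta'\in\Omega$ with $\|\nabla\psi(\theta')-g\|^*_{\theta'}\le\beta^2$.*

*(iii) If $\beta=\|\nabla\psi(\theta)\|_\theta^*<1/4$, then $\psi(\theta)-\min\psi\le\beta^2$.*

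**Proof.** Part (i) is the Cauchy-Schwarz inequality, because $\|v\|_\theta^2=\sum_y\omega_y(a_y^\top v/p_\theta(y))^2$.

For any $\theta'$ put $\delta_y=p_{\theta'}(y)/p_\theta(y)-1$ and $\rho=\|\theta'-\theta\|_\theta$. Then $\sum_y\omega_y\delta_y^2=\rho^2$, and so $|\delta_y|\le\rho$.

In (ii) we have $\rho=\beta<1$, so $\theta'\in\Omega$. The Newton equation and the identity $1-\delta-1/(1+\delta)=-\delta^2/(1+\delta)$ give

$$\nabla\psi(\theta')-g=-\sum_y\omega_y\delta_y^2\,a_y/p_{\theta'}(y).$$

By (i), its norm at $\theta'$ is at most $(\sum_y\omega_y\delta_y^4)^{1/2}\le\beta^2$.

For (iii), note that $\delta-\log(1+\delta)\ge\delta^2/4$ on $(-1,1]$. So for $\theta'\in\Omega$ with $\rho\le1$,

$$\psi(\theta')-\psi(\theta)\ge-\beta\rho+\rho^2/4\ge-\beta^2.$$

The middle expression is positive at $\rho=1$. By convexity the minimizer therefore has $\rho<1$, and the bound applies to it. ∎
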